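# One linear controller for every disturbance matrix: data-driven $H_\infty$ control without disturbance data

Claude

*Autonomous unpublished manuscript*

**Abstract.** An $H_\infty$ design depends on the matrix $E$ through which the disturbance enters, so data-driven schemes usually either assume $E$ or record the disturbance. This article determines what a linear controller loses by doing neither. Consider a discrete-time plant with $n$ measured states whose linear-quadratic Riccati equation has a stabilizing solution. One linear time-invariant controller, built without $E$, attains for every $E$ an $H_\infty$ level within the factor $\frac1\pi\ln n+11$ of the best causal controller that knows $E$. For some plants, no linear time-invariant controller has a factor below $\frac1\pi\ln n-1$. A memory of $n$ steps suffices for the factor $\frac4\pi\ln n+3$, whereas every static gain loses at least $n^{1/4}/9$ on a plant with $n$ inputs. The result extends to unknown dynamics, given full-rank noisy input-state data and a bound on the disturbance energy. One controller then meets a prescribed level for every $E$ such that the common-Lyapunov design with the known matrix $\kappa E$ is feasible, where $\kappa=O(\log n)$. Hard time-domain constraints are not treated.

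## I. Introduction

Data-driven control replaces a plant model by a recorded trajectory and a description of the noise in it [1]. For $H_\infty$ control, the disturbance matrix $E$ enters twice. It determines which plants are consistent with the record, and it defines the channel to be attenuated. It is also hard to obtain, because the signal that it multiplies is seldom measured.

In [2], necessary and sufficient conditions for $H_\infty$ design with a common Lyapunov function have been derived for a given noise model. In [3], related conditions have been obtained under Frobenius norm bounds. In [4], which is the starting point of this article, $E$ is unknown, and the benefit of exploiting its directions is emphasized. That scheme requires the disturbance to be recorded, an assumption that its authors describe as strong. In [5], it is argued that such a record is necessary when one does not know how the disturbance enters.

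The difficulty does not arise in $H_2$ state feedback, where the linear-quadratic (LQ) gain is optimal for all $E$ at once; see, e.g., [6]. In $H_\infty$ state feedback, static gains reach the optimal level for each given $E$ [7], [8], but they depend on $E$. In [9], regret-optimal control has been reduced to a Nehari problem, whose solution also depends on $E$. That reduction and the Hankel singular value bound of [10] show that the LQ gain is within a factor $O(n)$ of the $H_\infty$ optimum for every $E$. Minimax adaptive control [11] treats unknown parameters with nonlinear feedback.

The question studied here is how close one fixed linear controller can come to all of these optima simultaneously. The contributions are as follows.

(1) The worst-case loss of the best linear time-invariant (LTI) state-feedback controller is $\frac1\pi\ln n+O(1)$, over plants of order $n$ with a stabilizing Riccati solution (Theorems 1 and 4). The benchmark may be nonlinear, knows $E$, and measures past disturbances.

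(2) Memory is essential. With $n$ steps of memory the loss remains logarithmic (Theorem 2), while static gains lose a power of $n$ on a multi-input example (Theorem 5). Thus the equivalence of static and dynamic state feedback fails once $E$ is unknown.

(3) For unknown $(A,B,E)$, a controller is obtained from full-rank input-state data and an energy bound. It succeeds whenever the common-Lyapunov design that knows $E$ succeeds with a logarithmic margin (Theorem 3).

The main step is to solve a family of Nehari problems approximately by one linear map. Bounded linear interpolation operators for interpolating sequences are classical [12], and logarithmic estimates for finite-rank operators on the disc algebra go back to Bourgain [13]. Here the poles are arbitrary and the leading constant is sharp. The proof borrows Landau's polynomials [14], the triangular truncation bound [15], Clark's points [16], and the iteration of Rubio de Francia [17]. The resulting controllers are frequency-shaped LQ designs [18] with a particular choice of weight.

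Section II states the problem and the classical tools. Section III constructs the controllers and gives the data-driven design. Section IV proves the lower bounds by two examples, and Section V concludes.

**Notations:** $\|\cdot\|$ is the Euclidean, operator or $\ell_2$ norm, $\|\cdot\|_F$ is the Frobenius norm, and $\|x\|_P^2=x^TPx$. A signal $s$ has the transform $\hat s(z)=\sum_t s(t)z^t$. Hence $z$ is the delay, and causal stable systems belong to the Hardy space $H^\infty$ of the unit disc. The space $L^2$ on the circle carries the measure $d\varphi/2\pi$, and $\int f$ denotes the integral in this measure. The projections onto nonnegative and negative powers of $z$ are $\mathcal P_+$ and $\mathcal P_-$.

## II. Problem formulation

Consider the system
$$x(t+1)=Ax(t)+Bu(t)+Ew(t),\qquad y(t)=Cx(t)+Du(t),\tag{1}$$
where the state $x\in\mathbb R^n$ is measured, $u\in\mathbb R^m$ is the input, and $y$ is the performance output. The matrices $C,D$ are known. The matrix $E$ and the dimension of $w$ are unknown.

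When $A$ and $B$ are also unknown, an experiment provides
$$X_-=[x(0)\cdots x(T-1)],\quad X_+=[x(1)\cdots x(T)],\quad U=[u(0)\cdots u(T-1)].$$
The matrix $W=[w(0)\cdots w(T-1)]$ is not recorded.

**Assumption 1.** The matrix $Z=\begin{bmatrix}X_-\\U\end{bmatrix}$ has full row rank, and $\|W\|_F^2\le\alpha$ for a known $\alpha>0$.

For a candidate $E$, the consistent systems form the set
$$\Pi(E)=\{(A,B):\ X_+=AX_-+BU+EW\text{ for some }W\text{ with }\|W\|_F^2\le\alpha\}.$$
Following [2], call the data *informative for $(E,\gamma)$* if there are $K$ and $Y>0$ such that
$$\|(A+BK)x+Ew\|_Y^2-\|x\|_Y^2<\gamma^2\|w\|^2-\|(C+DK)x\|^2\tag{2}$$
for all $(A,B)\in\Pi(E)$ and $(x,w)\ne0$. The aim is to compete with this design without knowing $E$.

The main difficulty is already present when $(A,B)$ is known. That case is treated first, under the usual LQ hypothesis.

**Assumption 2.** There are $P\ge0$ and $K_0$ such that $R=D^TD+B^TPB>0$, the matrix $A_0=A+BK_0$ is Schur, and, with $C_0=C+DK_0$,
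$$A_0^TPA_0+C_0^TC_0=P,\qquad B^TPA_0+D^TC_0=0.\tag{3}$$

This says that the LQ Riccati equation has a stabilizing solution. It holds, for example, if $(A,B)$ is stabilizable and $[C\ D]$ has full column rank.

Let $\gamma^\star(E)$ be the infimum of all $\gamma$ for which some causal law $u(t)=\mu_t(w(0),\dots,w(t-1))$ gives $x,u\in\ell_2$ and $\|y\|\le\gamma\|w\|$, for $x(0)=0$ and all $w\in\ell_2$. The law may be nonlinear and may depend on $E$.

For an internally stabilizing LTI state-feedback controller, static or dynamic, let $\mathcal T_E$ be the closed loop from $w$ to $y$. The *loss* of the controller is the least $c\in[0,\infty]$ such that
$$\|\mathcal T_E\|_\infty\le c\,\gamma^\star(E)\quad\text{for every real matrix }E\text{ with }n\text{ rows}.$$

The following classical results will be used.

**Lemma 1.**

(a) For a matrix function $F\in L^\infty$, the minimum of $\|F-Q\|_\infty$ over $Q\in H^\infty$ is attained. It equals the norm of the Hankel operator $f\mapsto\mathcal P_-(Ff)$ on $H^2$.

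(b) The operator with kernel $1/(s+t)$ on $L^2((0,\infty),dt)$ has norm $\pi$.

(c) If $P_r$ is the Poisson kernel of the disc, then $\big\|\sup_{0<r<1}P_r*|f|\,\big\|_{L^2}\le2\|f\|_{L^2}$.

**Proof:** Part (a) is the Nehari–Page theorem [19]. Part (b) is Hilbert's inequality [20]. Part (c) is the maximal inequality for symmetric Markov semigroups, with the constant given by the theorems of Rota and Doob [21]. $\square$

**Lemma 2** ([14], [15]). Let $H$ be an operator on an orthogonal sum of $n$ Hilbert spaces, and let $H_L$ be its strictly lower block triangular part. Then
$$\|H_L\|\le\Big(1+\frac{1+\ln n}{\pi}\Big)\|H\|.$$

**Proof:** Let $r(z)=\sum_{j<n}r_jz^j$, with $r_j=4^{-j}\binom{2j}{j}$, be a Taylor polynomial of $(1-z)^{-1/2}$. The coefficients of $zr(z)^2$ equal one at the powers $1,\dots,n$ and vanish at nonpositive powers. Let $U_\varphi$ multiply the $j$th space by $e^{ij\varphi}$. Then
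$$H_L=\int_0^{2\pi}e^{i\varphi}r(e^{i\varphi})^2\,U_\varphi^*HU_\varphi\,\frac{d\varphi}{2\pi}.$$
Hence $\|H_L\|\le\|H\|\sum_{j<n}r_j^2$. Finally, $r_0=1$ and $r_j^2\le1/(\pi j)$ for $j\ge1$. $\square$

## III. Main results

This section first reduces the design to the choice of one scalar frequency weight. It then constructs two suitable weights and applies the resulting controllers to noisy data.

### A. Reduction to a scalar frequency weight

Let Assumption 2 hold, put $B_0=BR^{-1/2}$, and define
$$\Gamma(z)=B_0^T(zI-A_0^T)^{-1}P=\sum_{j\ge1}B_0^T(A_0^T)^{j-1}P\,z^{-j}.$$
Let $h(E)$ be the norm of the Hankel operator of $\Gamma E$. The signal
$$d(t)=x(t)-Ax(t-1)-Bu(t-1)=Ew(t-1)$$
can be computed at time $t$ without knowing $E$. Set $d(t)=0$ for $t\le0$. The controllers below have the form
$$u=K_0x+R^{-1/2}v,\qquad \hat v=-Q\hat d,\tag{4}$$
where $Q\in H^\infty$ is real and rational. They are internally stabilizing, because $Q$ and $A_0$ are stable and $d$ does not depend on $u$.

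The next lemma is the standard completion of squares; compare [9].

**Lemma 3.** If $\|(\Gamma-Q)E\|_\infty\le\lambda h(E)$ for every real $E$, then the loss of (4) is at most $\sqrt{1+\lambda^2}$.

**Proof:** For arbitrary $v,d\in\ell_2(\mathbb Z)$, let $x$ be the $\ell_2$ solution of $x(t+1)=A_0x(t)+B_0v(t)+d(t+1)$, and let $y=C_0x+DR^{-1/2}v$. By (3),
$$\|y(t)\|^2+\|x(t+1)-d(t+1)\|_P^2=\|x(t)\|_P^2+\|v(t)\|^2.$$
Summation gives $\|y\|^2=\|v\|^2+\sum_t\big(2d(t)^TPx(t)-\|d(t)\|_P^2\big)$. The part of the last sum that depends on $v$ is $2\langle v,\Gamma d\rangle$. Therefore
$$\|y\|^2=\|v+\Gamma d\|^2+J(d),\tag{5}$$
where $J$ does not depend on $v$. The choice $v=-\Gamma d$ shows that $J\ge0$.

Take any causal law with level $\gamma$, put $v=R^{1/2}(u-K_0x)$, and extend all signals by zero to $t<0$. By (5), $J(d)\le\gamma^2\|w\|^2$. The value $v(0)$ does not depend on $w$. It is zero, since $w=0$ forces $y=0$ and hence $v=0$. Thus
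$$\gamma^2\|w\|^2\ge\sum_{t\le0}\|(\Gamma d)(t)\|^2=\|\mathcal P_-(\Gamma E\hat w)\|^2.$$
Consequently $h(E)\le\gamma^\star(E)$ and $J(d)\le\gamma^\star(E)^2\|w\|^2$. Inserting both bounds and $\hat v=-Q\hat d$ in (5) proves the claim. $\square$

Introduce the real Blaschke product of degree $n$
$$b(z)=\frac{\det(zI-A_0)}{p_0(z)},\qquad p_0(z)=\det(I-zA_0).$$
Then $b\Gamma\in H^\infty$ and $b(1)=1$. Also, $H^2\ominus bH^2$ consists of the functions $p/p_0$ with $p$ a polynomial of degree less than $n$.

From now on, write
$$z=e^{i\theta},\qquad\zeta=e^{i\varphi},\qquad q=b(\zeta)/b(z),\qquad\theta,\varphi\in(0,2\pi).$$
For almost every $z$, let $\chi_z$ be analytic near the closed disc, depend measurably on $z$, and satisfy $\chi_z(z)=1$. Define the positive integral operator
$$(\mathcal Mf)(\theta)=\int_0^{2\pi}\frac{|1-q\,\chi_z(\zeta)|}{|z-\zeta|}\,f(\varphi)\,\frac{d\varphi}{2\pi}.\tag{6}$$

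**Lemma 4.** Suppose that $\omega\in L^2$ is bounded below by a positive constant and that $\mathcal M\omega\le\lambda\omega$ almost everywhere. Let $g$ be an outer function with $|g|=\omega$. Then
$$Q=g^{-1}\mathcal P_+(g\Gamma)\tag{7}$$
belongs to $H^\infty$, and $\|(\Gamma-Q)E\|_\infty\le\lambda h(E)$ for every $E$.

**Proof:** We first show that every $f$ with $bf\in H^2$ satisfies
$$(\mathcal P_-f)(z)=\frac1{2\pi i}\oint_{|\zeta|=1}\frac{1-q\,\chi_z(\zeta)}{z-\zeta}\,f(\zeta)\,d\zeta.\tag{8}$$
The kernel is analytic in $\zeta$ near the closed disc, because its numerator vanishes at $\zeta=z$. Hence $\mathcal P_+f$ contributes zero.

Put $f_-=\mathcal P_-f$. Then $bf_-\in H^2\ominus bH^2$. So $f_-$ is rational, vanishes at infinity, and has its poles among the zeros of $b$. Move the contour to a slightly smaller circle that encloses these zeros. The term containing $q\chi_zf_-$ is analytic inside this circle and contributes zero. The remaining term equals $f_-(z)$ by Cauchy's formula. This proves (8).

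Next, $\Gamma-Q=g^{-1}\mathcal P_-(g\Gamma)$. This function is bounded, since $g^{-1}\in H^\infty$ and $\mathcal P_-(g\Gamma)$ is rational with poles in the open disc. Thus $Q\in H^2\cap L^\infty=H^\infty$.

Given $E$, Lemma 1(a) provides $F_E\in\Gamma E+H^\infty$ with $\|F_E\|_\infty=h(E)$. We have $bgF_E\in H^2$ and $\mathcal P_-(gF_E)=\mathcal P_-(g\Gamma)E$. Applying (8) to $gF_E$ gives
$$\|(\Gamma-Q)(z)E\|\le\frac{(\mathcal M\omega)(\theta)}{\omega(\theta)}\,h(E)\le\lambda h(E).\qquad\square$$

The optimal extension $F_E$ appears only in the estimate. The operator $\mathcal M$ does not involve $E$, and for the choices of $\chi_z$ made below it depends only on the eigenvalues of $A_0$.

### B. One controller for every disturbance matrix

Write $b(e^{i\theta})=e^{i\psi(\theta)}$, where $\psi$ increases strictly from $\psi(0)=0$ to $\psi(2\pi)=2\pi n$. Put
$$k(\theta,\varphi)=\frac{\sin\frac12(\psi(\theta)-\psi(\varphi))}{\sin\frac12(\theta-\varphi)}.$$
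The orthogonal projection onto $H^2\ominus bH^2$ has the kernel $(1-b(z)\overline{b(\zeta)})/(1-z\bar\zeta)$. Conjugation by the unimodular function $e^{i(\psi(\theta)-\theta)/2}$ turns this kernel into $k$. Therefore the integral operator $k$ is an orthogonal projection on $L^2$, and
$$|kf|=|p/p_0|\quad\text{for a polynomial }p\text{ of degree less than }n\text{ that depends on }f.\tag{9}$$

**Theorem 1.** Under Assumption 2, there is a real polynomial matrix $Q$ such that the controller (4) satisfies
$$\|\mathcal T_E\|_\infty\le\Big(\frac{\ln n}{\pi}+11\Big)\gamma^\star(E)\qquad\text{for every }E.$$

**Proof:** The points where $\psi\in2\pi\mathbb Z$ divide $(0,2\pi)$ into $n$ arcs. Let $\sigma=\sigma(\theta)$ be the distance from $\theta$ to the nearest endpoint of its arc. Let $\varrho$ be the distance between $\theta$ and $\varphi$ along the circle, and put $\delta=|z-\zeta|\ge2\varrho/\pi$. Choose
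$$\chi_z(\zeta)=\frac{\sigma}{\sigma+1-\zeta/z}.\tag{10}$$
Since $\operatorname{Re}(1-\zeta/z)\ge0$, the denominator has modulus at least $\max\{\sigma,\delta\}$.

*Step 1: points in the same arc.* The differences $\psi(\theta)-\psi(\varphi)$ and $\theta-\varphi$ have the same sign and have modulus below $2\pi$. Hence $|1-q|/\delta=k(\theta,\varphi)>0$. Also,
$$\sigma(\theta)+\sigma(\varphi)\le2\sigma+\varrho\le(2+\tfrac\pi2)\max\{\sigma,\delta\}.$$
The kernel of (6) is therefore at most
$$\frac{|1-q|+|1-\chi_z|}{\delta}\le k(\theta,\varphi)+\frac{2+\pi/2}{\sigma(\theta)+\sigma(\varphi)}.$$
The first term gives the block diagonal part of a projection, which has norm at most one. For the second term, fold each arc at its midpoint. The kernel $1/(\sigma(\theta)+\sigma(\varphi))$ becomes a $2\times2$ array of restrictions of the kernel in Lemma 1(b). In the measure $d\varphi/2\pi$, its norm is at most one. These pairs thus contribute at most $3+\pi/2$ to $\|\mathcal M\|$.

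*Step 2: points in different arcs.* Now $\varrho\ge\sigma$, and the kernel is at most $1/\delta+\sigma/\delta^2$. The Poisson kernel $P_{e^{-\sigma}}$ is the $2\pi$-periodization of $s\mapsto2\sigma/(\sigma^2+s^2)$, so
$$\frac{\sigma}{\delta^2}\le\frac{\pi^2}{4}\,\frac{2\sigma}{\sigma^2+\varrho^2}\le\frac{\pi^2}{4}\,P_{e^{-\sigma}}(\theta-\varphi).$$
By Lemma 1(c), this term contributes at most $\pi^2/2$.

For the term $1/\delta$, let $H$ be the principal value operator with kernel $1/(2\sin\frac12(\theta-\varphi))$. The orthonormal basis $e^{i(j+1/2)\theta}$, $j\in\mathbb Z$, diagonalizes $H$ with eigenvalues $\pm i/2$. Hence $\|H\|=1/2$. Decompose $L^2$ according to the $n$ arcs. The kernel $1/\delta$, restricted to pairs in different arcs, is exactly that of $H_L+H_L^*$. By Lemma 2, its norm is at most $1+(1+\ln n)/\pi$.

*Step 3: the weight.* Adding these bounds gives
$$\|\mathcal M\|\le\frac{\ln n}{\pi}+4+\frac\pi2+\frac{\pi^2}2+\frac1\pi<\lambda:=\frac{\ln n}{\pi}+10.85.$$
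Hence the series
$$\omega=\sum_{j\ge0}\lambda^{-j}\mathcal M^j1\tag{11}$$
converges in $L^2$, with $\omega\ge1$ and $\mathcal M\omega\le\lambda\omega$. Let $Q$ be given by Lemma 4.

*Step 4: a real controller of finite order.* Let $Q_N$ and $\Gamma_N$ be the Fejér means of $Q$ and $\Gamma$. The Fejér kernel is positive, so $\|(\Gamma_N-Q_N)E\|_\infty\le\lambda h(E)$.

The functions $\Gamma e$, $e\in\mathbb C^n$, form a finite-dimensional space on which the Hankel norm is a norm. Hence $\|(\Gamma-\Gamma_N)e\|_\infty\le0.05\,h(e)$ for all $e$ once $N$ is large. Since $h(Ea)\le h(E)$ for unit vectors $a$, it follows that
$$\|(\Gamma-Q_N)E\|_\infty\le(\lambda+0.05)\,h(E)\qquad\text{for every }E.$$
For real $E$, this bound is preserved when $Q_N(z)$ is averaged with $\overline{Q_N(\bar z)}$, which makes its coefficients real. Lemma 3 and the inequality $\sqrt{1+s^2}\le s+1/(2s)$ finish the proof. $\square$

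The degree of $Q$ in Theorem 1 depends on the plant. A different choice of $\chi_z$ bounds the memory, at the price of a larger leading constant.

**Theorem 2.** Under Assumption 2, there is an internally stabilizing controller
$$u(t)=\sum_{j=0}^nF_jx(t-j)+\sum_{j=1}^nG_ju(t-j)\tag{12}$$
whose loss is at most $\frac4\pi\ln n+3$.

**Proof:** Choose $\chi_z=2-q$, so that $1-q\chi_z=(1-q)^2$. Since $\psi$ is increasing, the kernel of $\mathcal M$ is
$$\frac{|1-q|^2}{|z-\zeta|}=k(\theta,\varphi)\cdot2\sin\tfrac12|\psi(\theta)-\psi(\varphi)|.$$
For $|s|\le2\pi n$, direct integration gives the absolutely convergent expansion
$$2\sin\tfrac12|s|=\sum_{j\in\mathbb Z}m_je^{ijs/(2n)},$$
where $m_j=\frac2\pi\big(\frac1{n+j}+\frac1{n-j}\big)$ for odd $n+j$, and $m_j=0$ otherwise. The coefficients sum to zero, and the positive ones have $|j|<n$. Hence
$$\mu:=\sum_j|m_j|=\frac8\pi\sum_{j=1}^n\frac1{2j-1}\le\frac4\pi(2+\ln n)<\lambda:=\frac4\pi\ln n+2.6.$$

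Let $\mathcal C$ be the cone of functions $\tau/|p_0|^2$, where $\tau$ is a nonnegative trigonometric polynomial of degree at most $n$. This cone is closed and finite-dimensional, and it contains the positive constants. For $f\in L^2$,
$$\mathcal Mf=\sum_jm_je^{ij\psi/(2n)}\,k\big(e^{-ij\psi/(2n)}f\big).$$
The Cauchy–Schwarz inequality and (9) give
$$|\mathcal Mf|^2\le S_f:=\mu\sum_j|m_j|\,\big|k(e^{-ij\psi/(2n)}f)\big|^2\in\mathcal C,\qquad\int S_f\le\mu^2\|f\|^2.\tag{13}$$

Put $\varepsilon=1-\mu^2/\lambda^2>0$. Let $\mathcal D$ be the set of even $\Omega\in\mathcal C$ with $\Omega\ge\varepsilon$ and $\int\Omega=1$. It is nonempty, compact and convex. Assign to each $\Omega\in\mathcal D$ the convex set
$$\Psi(\Omega)=\{\Omega'\in\mathcal D:\ (\mathcal M\sqrt\Omega)^2\le\lambda^2\Omega'\}.$$
This set is nonempty. Indeed, $\mathcal M\sqrt\Omega$ is even because $b$ is real. By (13), the even part of $S_{\sqrt\Omega}/\lambda^2$ has integral at most $1-\varepsilon$, and adding a suitable constant gives an element of $\Psi(\Omega)$.

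The graph of $\Psi$ is closed, because the kernel is bounded and convergence in $\mathcal D$ is uniform. Kakutani's fixed point theorem gives $\Omega\in\Psi(\Omega)$. Thus $\omega=\sqrt\Omega$ satisfies the hypothesis of Lemma 4.

By the Fejér–Riesz theorem, we may take $g=p/p_0$, where $p$ is real, has degree at most $n$, and has no zeros in the closed disc. For $j\ge1$, the function $\mathcal P_+(z^{-j}g)$ is a polynomial of degree less than $n$ divided by $p_0$. Hence (7) has the form $Q=M/p$, with a real polynomial matrix $M$ of degree less than $n$. Substituting the definitions of $v$ and $d$ in $p\hat v=-M\hat d$ gives (12). Lemma 3 bounds the loss by $\lambda+1/(2\lambda)<\frac4\pi\ln n+3$. $\square$

In what follows, put
$$c_n=\min\Big\{\frac{\ln n}{\pi}+11,\ \frac{4\ln n}{\pi}+3\Big\}.$$

**Remark 1:** Formula (7) is the $H_2$-optimal choice of $Q$ for the weighted cost $\int\omega^2\|\hat y\|^2$. It inherits its independence of $E$ from $H_2$ control, and the inequality $\mathcal M\omega\le\lambda\omega$ supplies the $H_\infty$ guarantee.

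**Remark 2:** For a nonzero initial state, superposition in (4) gives
$$\|y\|\le\|x(0)\|_P+c_n\gamma^\star(E)\|w\|.$$
This bounds the unconstrained minimax cost considered in [4] for all $E$ and all disturbance energies at once.

### C. Data-driven design without disturbance data

Now let $A$, $B$ and $E$ all be unknown.

**Algorithm 1** (given $X_-,X_+,U,C,D,\alpha$ and a level $\gamma>0$)

1. Compute $Z^+=Z^T(ZZ^T)^{-1}$, the least-squares model $[\bar A\ \bar B]=X_+Z^+$, and $S=(ZZ^T)^{-1/2}$.
2. Define the outputs
$$\eta=S\begin{bmatrix}x\\u\end{bmatrix},\qquad\tilde y=\begin{bmatrix}y/\gamma\\ \sqrt\alpha\,\eta\end{bmatrix}.$$
3. Solve the LQ Riccati equation for $(\bar A,\bar B)$ with the output $\tilde y$.
4. For this model, apply the controller (4) from Theorem 1 or Theorem 2, whichever has the smaller bound. Compute $d$ with $(\bar A,\bar B)$.

The cost $\|\tilde y\|^2$ is positive definite in $(x,u)$, so Assumption 2 holds whenever $(\bar A,\bar B)$ is stabilizable. Related penalties are used to regularize data-driven LQ control [22].

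**Theorem 3.** Let Assumption 1 hold, let $(\bar A,\bar B)$ be stabilizable, and put $\kappa=2c_n+1$. Let $E$ be any matrix such that the data are informative for $(\kappa E,\gamma)$. Then, for every $(A,B)\in\Pi(E)$, the controller of Algorithm 1 has the following properties:

(i) it internally stabilizes (1);

(ii) the $H_\infty$ norm from $w$ to $y$ is at most $\gamma$.

**Proof:** Fix $(A,B)\in\Pi(E)$ and a corresponding $W$. Then
$$X_+-[\bar A\ \bar B]Z=EW(I-Z^+Z),\qquad[A\ B]=[\bar A\ \bar B]-EW(SZ)^TS.\tag{14}$$
Put $\beta^2=(\kappa^2-1)\alpha$. If $\|\Delta\|_F\le\beta$, the model $[\bar A\ \bar B]+E\Delta S$ has the residual $\kappa EW'$, where
$$W'=\kappa^{-1}\big(W(I-Z^+Z)-\Delta SZ\big).$$
The two terms are orthogonal, and $SZ$ has orthonormal rows. Hence $\|W'\|_F^2\le(\alpha+\beta^2)/\kappa^2=\alpha$, and all these models belong to $\Pi(\kappa E)$.

Let $K,Y$ satisfy (2) for $\kappa E$. The case $\Delta=0$ shows that $K$ stabilizes the system $(\bar A,\bar B,E)$ with gain at most $\gamma/\kappa$ to $y$.

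The gain to $\eta$ is bounded by the argument of [23]. Taking $w=0$ and $\Delta$ of rank one gives, with $u=Kx$,
$$\|(\bar A+\bar BK)x+E\xi\|_Y^2\le\|x\|_Y^2\qquad\text{whenever }\|\xi\|\le\beta\|\eta\|.$$
The constraint is strictly feasible. By the S-lemma, there is $\tau\ge0$ such that, for all $(x,\xi)$,
$$\|(\bar A+\bar BK)x+E\xi\|_Y^2-\|x\|_Y^2\le\tau\big(\|\xi\|^2-\beta^2\|\eta\|^2\big).$$
If $\tau>0$, summation shows that the gain to $\eta$ is at most $1/\beta$. If $\tau=0$, then $x=0$ gives $E=0$, and the same bound holds.

For the least-squares model with output $\tilde y$, we conclude that
$$\gamma^\star(E)^2\le\frac1{\kappa^2}+\frac\alpha{\beta^2}\le\frac2{\kappa^2-1}<\frac1{2c_n^2}.$$
The controller of Algorithm 1 therefore gives this model a gain below $1/\sqrt2$ from the disturbance to $\tilde y$.

By (14), the system $(A,B,E)$ is the least-squares model driven by $w+\xi$, where $\xi=-W(SZ)^T\eta$ and $\|\xi\|^2\le\alpha\|\eta\|^2$. The small gain theorem proves (i). Finally,
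$$\gamma^{-2}\|y\|^2+\alpha\|\eta\|^2\le\tfrac12\|w+\xi\|^2\le\|w\|^2+\alpha\|\eta\|^2,$$
which proves (ii). $\square$

## IV. Examples

Two plants, both analyzed in closed form, show that the logarithm and the controller memory are needed. The first is a delay line.

**Theorem 4.** For every $n\ge2$, there is a plant of order $n$ with two inputs that satisfies Assumption 2 and for which every internally stabilizing LTI controller has loss at least $\frac1\pi\ln n-1$. Matrices $E$ with two columns suffice.

**Proof:** Put $N=\lfloor n/2\rfloor$. With $x_j,u,w\in\mathbb R^2$, consider
$$x_1(t+1)=u(t)+E_1w(t),\qquad x_j(t+1)=x_{j-1}(t)+E_jw(t)\quad(2\le j\le N),$$
and $y=x_N$. Assumption 2 holds with $P=I$ and $K_0=0$. For odd $n$, append a decoupled stable state that does not appear in $y$. We have
$$\hat y=z^N\Big(\hat u+\sum_{j=1}^Nz^{1-j}E_j\hat w\Big).$$

For $0<|j|\le N$, put
$$a_j=\frac1j\Big(1-\frac{|j|}{N+1}\Big),\qquad E_j^\theta=a_jO((j-1)\theta),$$
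where $O(s)$ is the planar rotation by the angle $s$. Let $E^\theta$ consist of the blocks with $j\ge1$.

A controller that knows $\theta$ can use the strictly causal law $\hat u=\sum_{j=-N}^{-1}z^{1-j}E_j^\theta\hat w$. Diagonalizing the rotations shows that its gain is $\sup_s|\sum_ja_je^{ijs}|$. This sum is a Fejér mean of the function $i(\pi-s)$ on $(0,2\pi)$. Hence $\gamma^\star(E^\theta)\le\pi$.

A fixed stabilizing LTI controller produces $\hat u=\sum_{j=1}^NU_j(z)E_j\hat w$, where the functions $U_j\in H^\infty$ do not depend on $E$ and $U_j(0)=0$. The unit vector $\nu=(1,-i)^T/\sqrt2$ satisfies $O(s)\nu=e^{is}\nu$. Therefore
$$e^{-iN\theta}\,\nu^*\mathcal T_{E^\theta}(e^{i\theta})\,\nu=\sum_{j=1}^Na_j\Big(1+e^{i(j-1)\theta}\nu^*U_j(e^{i\theta})\nu\Big).$$
The terms containing $U_j$ have mean zero over $\theta$. Hence, for some $\theta$,
$$\|\mathcal T_{E^\theta}\|_\infty\ge\sum_{j=1}^Na_j=\sum_{j=1}^{N+1}\frac1j-1\ge\ln\frac n2-1.\tag{15}$$
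Dividing by $\pi$ proves the claim. $\square$

Theorems 1 and 4 determine the worst-case loss of LTI control up to an additive constant.

**Remark 3:** The order of $\kappa$ in Theorem 3 is also optimal among design rules that return LTI controllers. Suppose that a rule has the stated property with some constant $\kappa$, and fix $\gamma>\kappa\pi$. Take $n$ even and noise-free full-rank data from the delay line.

Since $E^\theta$ has full column rank, the comparison law above is a dynamic state feedback. By [7], [8], some static gain then satisfies (2) for the true plant with $\kappa E^\theta$. Scaling up the data shrinks $\Pi(\kappa E^\theta)$ to the true plant, uniformly in $\theta$. By compactness, the scaled data are informative for all $(\kappa E^\theta,\gamma)$. The rule must therefore attain $\gamma$ for every $E^\theta$. Letting $\gamma\downarrow\kappa\pi$ in (15) gives $\kappa\ge\frac1\pi\ln n-1$.

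The second plant consists of decoupled unstable modes on different time scales.

**Theorem 5.** For every $n$, there is a plant with $n$ states and $n$ inputs that satisfies Assumption 2 and for which every stabilizing static gain has loss at least $n^{1/4}/9$.

**Proof:** Put $\epsilon_j=4^{-j}$ and $\Lambda=\operatorname{diag}(\epsilon_1,\dots,\epsilon_n)$. Take $A=I+\Lambda$, $B=\Lambda$ and $y=u$. Assumption 2 holds with $P=I+2\Lambda^{-1}$ and $A_0=(I+\Lambda)^{-1}$. Consider the single columns $E=\Lambda e$ with $e\in\{-1,1\}^n$. In the variable $s=z^{-1}-1$, the plant is
$$(s\Lambda^{-1}-I)\hat x=\hat u+e\hat w.$$

First choose $\hat u_j=-f_je_j\hat w$, where $f_j=4\epsilon_js/(s+\epsilon_j)^2$. This law is stable and strictly causal. It keeps $x$ in $\ell_2$, because $f_j=1$ at $s=\epsilon_j$. On the unit circle, $|s+\epsilon_j|^2=\epsilon_j^2+(1-\epsilon_j)|s|^2$. With $t_j=|s|/\epsilon_j$, this gives
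$$|f_j|\le\tfrac{16}3\min\{\tfrac12,\ t_j,\ t_j^{-1}\}.$$
The $t_j$ form a geometric sequence of ratio four, so
$$\sum_j|f_j|^2\le\big(\tfrac{16}3\big)^2\cdot2\big(\tfrac14+\tfrac1{15}\big)<25.$$
Thus $\gamma^\star(\Lambda e)\le5$ for every sign vector $e$.

Now let $u=Kx$ be stabilizing with finite loss $c$. Define the $H^\infty$ functions
$$V=(s\Lambda^{-1}-I-K)^{-1},\qquad F=KV.$$
On the circle, $\|Fe\|\le5c$ for all sign vectors. Averaging the squares over $e$ gives $\|F\|_F\le\beta:=5c$. Moreover,
$$(s\Lambda^{-1}-I)V=I+F,\tag{16}$$
and $|s/\epsilon_j-1|\ge1$ on the circle. By the maximum principle, $\|F\|\le\beta$ and $\|V\|\le1+\beta$ on the closed disc.

The value $s=\epsilon_j$ corresponds to a point inside the disc. There, row $j$ of the left side of (16) vanishes, so row $j$ of $F$ has norm one. In particular, $\beta\ge1$.

At $s=0$, the function $F$ has the value $F_0=-K(I+K)^{-1}$. Hence $K=-F_0(I+K)$, and
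$$F=-F_0(V+F)$$
identically. Evaluating row $j$ at $s=\epsilon_j$ shows that row $j$ of $F_0$ has norm at least $1/(1+2\beta)$. Since $s=0$ corresponds to $z=1$, we also have $\|F_0\|_F\le\beta$. Therefore
$$\sqrt n\le\beta(1+2\beta)\le3\beta^2=75c^2,$$
which gives $c\ge n^{1/4}/9$. $\square$

For the same plant, Theorem 2 provides a controller with $n$ steps of memory and loss at most $\frac4\pi\ln n+3$.

## V. Conclusion

Under the usual LQ hypothesis, an unknown disturbance matrix costs LTI state feedback a factor $\frac1\pi\ln n+O(1)$ in the worst case. The bound is reached through an LQ design with one scalar frequency weight, whereas static gains can lose a power of $n$. With full-rank noisy data and an energy bound, the same construction removes the need for disturbance records, at the price of a logarithmic margin.

The lower bounds concern LTI controllers only, and the exact worst-case exponent for static gains is not determined here. The weight in Theorem 2 comes from a fixed point theorem, and no complexity bound for computing it is claimed. Hard time-domain constraints and output feedback remain to be studied.
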